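# Lifetime of the low-noise regime for the ML-EM algorithm with known movement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pouchol and Verdier extended the ML-EM algorithm of emission tomography to data with a known movement. Under a low-noise assumption, they proved that its cluster points are optimal and have full support. We show that this assumption, and full support with it, has exponentially small probability in the dose $N$ when the moving detector responses spend zero time in every finite-dimensional space.

What survives is a statement on a finite horizon. We determine it for smooth detectors, a positive continuous phantom, and a movement of amplitude $\varepsilon\to0$ along a smooth vector field. Suppose that $N\varepsilon^{2r-2}\to\infty$ and $N\varepsilon^{2r}\to0$ for an integer $r\geq1$. Under two non-degeneracy conditions, the iterates stay bounded above and below for a number of iterations of order $\sqrt N\varepsilon^{-r}$, and no longer. On this scale they converge in law to the entropic central path of a random linear programme. Under related conditions, we also find the dose required by gated data, and the number of iterations for which a spurious movement applied to a static phantom is harmless.

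## 1. Introduction

In Positron Emission Tomography (PET), an image $\mu$ is estimated from Poisson counts $y$ of mean $A\mu$, where $(A\mu)_i=\int a_i\,d\mu$ and $a_1,\dots,a_m$ are the detector responses. The usual tool is the Maximum Likelihood Expectation Maximisation (ML-EM) algorithm [18],
$$\mu_{k+1}=\frac{\mu_k}{A^*\mathbf 1}\,A^*\Big(\frac{y}{A\mu_k}\Big).$$
When images are measures, maximisers of the likelihood can be singular [12, 13]. For a static phantom, this is a high-noise phenomenon. If the responses are linearly independent and the phantom has a positive density, then at a high dose there is, with high probability, an optimal image with a positive density [16, 17].

Pouchol and Verdier [15] derived the likelihood and the algorithm for a phantom undergoing a known movement. Their convergence theorem assumes that some absolutely continuous optimal image has full support, and concludes that the cluster points are optimal and have full support too. They expect this *low-noise regime* by analogy with the static case. They also report numerical evidence of stability with respect to errors in the motion model.

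Optimality does not need the assumption: it follows from an inequality of Csiszár and Tusnády [7], see also [2, 4]. The real question is therefore whether, and for how long, the iterates avoid sparsity.

Related work gives rates for gradient methods on measures [3] and bounds on the number of atoms for Gaussian mixtures [9]. The closest ideas come from mixtures with a low signal-to-noise ratio, whose likelihood fits moments one order at a time [8, 11], and from the flat limit of kernel matrices [1]. On a fixed grid, Mordant et al. [14] compare early EM iterates with an entropy-penalised likelihood. We borrow the graded expansion and the entropic viewpoint from these works. To our knowledge, neither the time at which EM iterates lose their support nor their scaling limit at that time has been identified for this problem.

### Contributions

Throughout, the phantom and the initial image have continuous positive densities, and $N$ is the dose.

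- **Any amplitude.** Suppose that, during part of the scan, the response of some detector spends zero time in every finite-dimensional space. Then the low-noise assumption, and the conclusion of full support, hold with probability at most $Ce^{-cN}$ (Theorem 3.2).

The other results concern smooth detectors and a movement of amplitude $\varepsilon\to0$ along a smooth vector field $v$, as $N\to\infty$.

- **The lifetime.** Let $N\varepsilon^{2r-2}\to\infty$ and $N\varepsilon^{2r}\to0$. Suppose that the movement visits at least $r+1$ states, and that the $r$-th derivatives of the responses along $v$ are not all spanned by the lower ones. Then the iterates stay bounded above and below up to, and not beyond, the scale
$$T=\sqrt N\,\varepsilon^{-r}.$$
We identify their limits before this scale and at it, and the linear programme they solve after it. This is our main result (Theorem 3.6).
- **Gated data.** With $g\geq2$ gates and an independence condition on the responses, the threshold for the low-noise assumption is $N\asymp\varepsilon^{-2(g-1)}$ (Proposition 4.1).
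- **Wrong motion model.** A static phantom reconstructed with a spurious movement is unaffected for $o(\min(\sqrt N/\varepsilon,\varepsilon^{-2}))$ iterations. Under a non-degeneracy condition, this order is optimal (Theorem 4.2).

### Outline of the paper

Section 2 studies the minimisers and expands the likelihood for small movements. Section 3 analyses the iterates and ends with the main theorem. Section 4 treats translations, gated data and wrong motion models. Section 5 discusses the limits of the results.

## 2. The likelihood function

### 2.1. Notations

Let $K$ be the closure of a bounded connected open set $\Omega\subset\mathbb R^p$ with Lebesgue-negligible boundary. We write $\mathcal C$ for the continuous functions on $K$, with supremum norm $\|\cdot\|$, and $\mathcal M_+$ for the nonnegative measures, with the weak-$*$ topology.

The set $\mathcal M_{++}$ consists of the measures with a continuous positive density, which we identify with that density. It is dense in $\mathcal M_+$. For measures of equal mass, $D(\mu\|\nu)=\int\log(d\mu/d\nu)\,d\mu\geq0$. The letters $c,C$ denote positive constants, and $a\ll b$ means $a/b\to0$.

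### 2.2. Modelling

A detection is a pair $z=(i,s)$ in $Z=\{1,\dots,m\}\times[-1,1]$, made of a detector and the current state of the movement. A probability measure $\theta$ gives the time spent in each state, and $\lambda$ is the product of the counting measure with $\theta$. In [15], the state is the time itself and $\theta$ is the Lebesgue measure on $[0,1]$. Gated data correspond to a finitely supported $\theta$.

The movement turns $a_i$ into a nonnegative response $\gamma_z=\mathcal W_s^*a_i\in\mathcal C$. We assume that $z\mapsto\gamma_z$ is bounded and Borel, and that $f:=\int\gamma_z\,d\lambda$ is positive on $K$. We set $\beta_\mu(z):=\langle\mu,\gamma_z\rangle$.

The phantom is $N\mu^\circ$, with $\mu^\circ\in\mathcal M_{++}$ fixed, and we write $\beta^\circ:=\beta_{\mu^\circ}$. The detections $z_1,\dots,z_n$ form a Poisson process of intensity $N\beta^\circ\lambda$. Put $Y:=N^{-1}\sum_l\delta_{z_l}$ and $\bar n:=Y(Z)$. After dividing images by $N$, the negative log-likelihood of [15] and its gradient are
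$$\ell(\mu)=\langle\mu,f\rangle-\int\log\beta_\mu\,dY,\qquad \nabla\ell(\mu)=f-\int\frac{\gamma_z}{\beta_\mu(z)}\,dY(z).$$

By [15, §2.5], minimisers exist. They are the measures for which $\nabla\ell(\mu)$ is nonnegative and vanishes on $\operatorname{supp}\mu$, and they satisfy $\langle\mu,f\rangle=\bar n$. With $\widetilde K:=\bigcup_l\operatorname{supp}\gamma_{z_l}$, the low-noise assumption of [15] reads

**(LN)** some minimiser is absolutely continuous and has support $\widetilde K$.

### 2.3. Support of the minimisers

Call a Borel set $J\subset Z$ *diffuse* if $\lambda\{z\in J:\gamma_z\in F\}=0$ for every finite-dimensional subspace $F\subset\mathcal C$.

**Proposition 2.1.** *Suppose that a diffuse set $J$ has $\lambda(J)>0$. With probability at least $1-Ce^{-cN}$, we have $\widetilde K=K$ and no minimiser has support $K$. If $f$ and the $\gamma_z$ are analytic in $\Omega$, then on this event every minimiser is singular.*

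*Proof.* Given $n$, the detections are independent, with a law absolutely continuous with respect to $\lambda$. Conditioning on the other detections, we see that almost surely
$$z_l\in J\implies \gamma_{z_l}\notin\operatorname{span}\{f,\ \gamma_{z_{l'}}:l'\neq l\}.$$
If $\nabla\ell(\mu)\equiv0$, then $f$ is a combination of the $\gamma_{z_l}$ with all coefficients positive, so every $\gamma_{z_l}$ lies in the corresponding span. Hence $\nabla\ell(\mu)\not\equiv0$ for all $\mu$ as soon as $J$ contains a detection. This has probability $1-\exp(-N\int_J\beta^\circ d\lambda)$. The integral is positive because $\gamma_z\neq0$ for almost every $z\in J$.

A minimiser is carried by the zero set of its gradient, which is then a proper closed subset of $K$. In the analytic case, that set is negligible.

Finally, since $f>0$, each point of $K$ has a neighbourhood on which $\gamma_z$ is positive for a set of $z$ of positive measure. Finitely many such neighbourhoods cover $K$. Each of the associated sets contains a detection with probability at least $1-e^{-cN}$, and then $\widetilde K=K$. ∎

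### 2.4. Assumptions on small movements

Except in §3.1, we now assume the following.

**(F)** The $a_i$ are smooth and nonnegative on $\mathbb R^p$, none vanishes identically on $K$, and $f_0:=\sum_ia_i>0$ on $K$. Moreover $\gamma_{(i,s)}=a_i\circ\varphi_{\varepsilon s}$ on $K$, where $\varphi$ is the flow of a smooth complete vector field $v$.

This is the mass-preserving action of [15, §4.3], with amplitude $\varepsilon$. Write $vh:=v\cdot\nabla h$ and $y_i:=\langle\mu^\circ,a_i\rangle>0$. Define $V_{-1}:=\{0\}$ and
$$V_j:=\operatorname{span}\{v^la_i|_K:\ l\leq j,\ i\leq m\},\qquad \mathcal P_j:=\{\rho\in\mathcal M_+:\ \langle\rho-\mu^\circ,h\rangle=0\ \text{ for all }h\in V_j\}.$$
The $V_j$ are the observability spaces of control theory [10]. Each $\mathcal P_j$ is compact, since $f_0\in V_0$.

Fix $r\geq1$ and suppose that $\operatorname{supp}\theta$ has at least $r+1$ points. Let $\pi_r$ be the monic orthogonal polynomial of degree $r$ for $\theta$, and $\sigma_r>0$ its norm in $L^2(\theta)$. For a function $h$ on $Z$, let $\|h\|_{\rm Lip}$ be its supremum norm plus its Lipschitz constant in $s$. Let $\mathbf 1_i$ be the indicator function of detector $i$.

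Most of our analysis is deterministic. A sequence of triples $(\varepsilon,\kappa,Y)$, with $\varepsilon,\kappa>0$ and $Y\geq0$ a finitely supported measure, is *admissible* if:

- **(A1)** $\varepsilon\to0$, $\ \varepsilon^r=O(\kappa)$ and $\kappa\ll\varepsilon^{r-1}$;
- **(A2)** $\big|\int h\,d(Y-\beta^\circ\lambda)\big|\leq C\kappa\|h\|_{\rm Lip}$ for all $h$;
- **(A3)** $\kappa^{-1}\int\pi_r\mathbf 1_i\,d(Y-\beta^\circ\lambda)$ has a limit $\zeta_i$ for each $i$.

Thus $\kappa\to0$ measures the error in the data. We omit the index of the sequence, and all estimates hold far enough along it. We set
$$T:=\frac1{\kappa\varepsilon^r},\qquad\text{so that}\qquad \varepsilon^{2-2r}\ll T=O(\varepsilon^{-2r}).\tag{1}$$

### 2.5. Expansion of the likelihood

Choose an $L^2(K)$-orthonormal basis $(e_\alpha)$ of $V_{r-1}$ with $e_\alpha\in V_{j_\alpha}$ and $e_\alpha\perp V_{j_\alpha-1}$. Let $\Pi$ be the orthogonal projection onto $V_{r-1}$, and put
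$$b_i:=(I-\Pi)v^ra_i,\qquad q_\alpha(i,s):=\frac{s^{j_\alpha}}{j_\alpha!}\int_Ke_\alpha\,v^{j_\alpha}a_i\,dx .$$
Define $q^\varepsilon_\alpha(z):=\varepsilon^{-j_\alpha}\int_K e_\alpha\gamma_z\,dx$ and $B_z:=\varepsilon^{-r}(I-\Pi)\gamma_z$, so that
$$\gamma_z=\sum_\alpha\varepsilon^{j_\alpha}q_\alpha^\varepsilon(z)\,e_\alpha+\varepsilon^rB_z.\tag{2}$$

**Lemma 2.2.** *The following hold as soon as $\operatorname{supp}\theta$ has at least $r$ points.*

1. *In the norm $\|\cdot\|_{\rm Lip}$, uniformly in $x\in K$, we have $q^\varepsilon_\alpha=q_\alpha+O(\varepsilon)$ and $B_{(i,s)}(x)=s^rb_i(x)/r!+O(\varepsilon)$.*
2. *The $q_\alpha$ are linearly independent in $L^2(\lambda)$.*
3. *For $j<r$, the function $(i,s)\mapsto s^jb_i(x)$ is a combination of the $q_\alpha$, with coefficients bounded in $x$.*

*Proof.* The first point follows from Taylor's formula
$$\gamma_{(i,s)}=\sum_{j\leq l}\frac{(\varepsilon s)^j}{j!}v^ja_i+O(\varepsilon^{l+1}),$$
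which also holds after differentiating in $s$.

Suppose that $\sum w_\alpha q_\alpha=0$ in $L^2(\lambda)$. For each $i$ this is a polynomial of degree less than $r$ in $s$, so its coefficients vanish. Hence, for each $j$, the element $\sum_{j_\alpha=j}w_\alpha e_\alpha$ of $V_j$ is orthogonal to all the $v^ja_i$. It is also orthogonal to $V_{j-1}$, so it is zero.

For the last point, consider $\Lambda_x(h):=((I-\Pi)v^{r-j}h)(x)$ on $V_j$. This form is well defined because $K=\overline\Omega$, and it vanishes on $V_{j-1}$. Expanding $v^ja_i$ in the basis gives
$$s^jb_i(x)=s^j\Lambda_x(v^ja_i)=j!\sum_{j_\alpha=j}\Lambda_x(e_\alpha)\,q_\alpha(i,s).\qquad∎$$

By (A2) and Lemma 2.2, the Gram matrix of the $q_\alpha^\varepsilon$ in $L^2(Y)$ converges to the positive definite matrix $(\int q_\alpha q_{\alpha'}y_i\,d\lambda)$. We use this to build a positive image that is almost stationary.

**Proposition 2.3.** *Along an admissible sequence, there are $\nu\in\mathcal M_{++}$ such that, uniformly on $K$,*
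$$\nu\to\mu^\circ,\qquad -T\,\nabla\ell(\nu)\to G:=\frac1{r!}\sum_i\frac{\zeta_i}{y_i}\,b_i .$$

*Proof.* Put $\nu_w:=\mu^\circ+\sum_\alpha w_\alpha\varepsilon^{-j_\alpha}e_\alpha$, so that $\beta_{\nu_w}=\beta^\circ+\sum w_\alpha q_\alpha^\varepsilon$. On a small fixed ball of values of $w$, this function lies between two positive constants.

The map $w\mapsto\ell(\nu_w)$ is thus defined on the ball, and it is uniformly strongly convex by the remark on the Gram matrix. Its gradient at $0$ has entries $-\int(q^\varepsilon_\alpha/\beta^\circ)\,d(Y-\beta^\circ\lambda)=O(\kappa)$. It therefore has an interior minimiser $w=O(\kappa)$. Let $\nu:=\nu_w$. Then $\|\nu-\mu^\circ\|=O(\kappa\varepsilon^{1-r})\to0$.

Consider the signed measure
$$U:=\frac1\kappa\Big(\frac{Y}{\beta_\nu}-\lambda\Big)=\frac{Y-\beta^\circ\lambda}{\kappa\beta_\nu}-\frac{\beta_\nu-\beta^\circ}{\kappa\beta_\nu}\,\lambda .\tag{3}$$
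It satisfies $|\int h\,dU|\leq C\|h\|_{\rm Lip}$. Stationarity in $w$ means that $\int q_\alpha^\varepsilon\,dU=0$, whence $\int q_\alpha\,dU=O(\varepsilon)$. By (2) and Lemma 2.2,
$$-T\nabla\ell(\nu)=\int B_z\,dU=\frac1{r!}\int s^rb_i\,dU+O(\varepsilon)=\frac1{r!}\sum_ib_i\int\pi_r\mathbf 1_i\,dU+O(\varepsilon).$$
The last equality uses point 3 of the lemma, as $s^r-\pi_r$ has degree less than $r$.

Now $\beta_\nu=y_i+o(1)$ in $\|\cdot\|_{\rm Lip}$. By (A2) and (A3), the first term of (3) contributes $\zeta_i/y_i+o(1)$ to $\int\pi_r\mathbf 1_i\,dU$. Up to $o(1)$, the density of the second term is a polynomial of degree less than $r$ in $s$. It contributes $o(1)$ by orthogonality. ∎

**Lemma 2.4.** *Let $\mu\in\mathcal M_+$ satisfy $\mu(K)\leq C$ and $\beta_\mu\geq c$. Put $\Delta(\mu):=\|\beta_\mu-\beta_\nu\|_{L^2(Y)}$. Then*
$$c\Delta(\mu)^2\leq\ell(\mu)-\ell(\nu)-\langle\mu-\nu,\nabla\ell(\nu)\rangle\leq C\Delta(\mu)^2,\tag{4}$$
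$$\varepsilon^{j_\alpha}|\langle\mu-\nu,e_\alpha\rangle|\leq C(\Delta(\mu)+\varepsilon^r).\tag{5}$$
*If $\mu$ and $\nu$ agree on $V_{r-1}$, then $\Delta(\mu)\leq C\varepsilon^r|\mu-\nu|(K)$.*

*Proof.* The middle term of (4) equals $\int(u-1-\log u)\,dY$, where $u=\beta_\mu/\beta_\nu$ lies between two positive constants. For the other claims, pair (2) with $\mu-\nu$ and use the Gram matrix. ∎

## 3. ML-EM algorithm

### 3.1. Definition and convergence in value

This subsection does not use (F). Starting from a fixed $\mu_0\in\mathcal M_{++}$, the algorithm of [15] is
$$\mu_{k+1}=R_{\mu_k}\mu_k,\qquad R_\mu:=\frac1f\int\frac{\gamma_z}{\beta_\mu(z)}\,dY(z)=1-\frac{\nabla\ell(\mu)}f .$$
Multiplying $\mu_0$ by a constant does not change the later iterates. We normalise it so that $\langle\mu_k,f\rangle=\bar n$ for all $k\geq0$, and write $R_k:=R_{\mu_k}$.

The next lemma is classical [7]. We prove it in the form we need.

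**Lemma 3.1.** *For every $k$,*
$$\ell(\mu_k)-\ell(\mu_{k+1})\geq D(f\mu_{k+1}\|f\mu_k).\tag{6}$$
*For $\rho\in\mathcal M_{++}$ and $\rho^+:=R_\rho\rho$,*
$$\sum_{l<k}\big(\ell(\mu_l)-\ell(\rho)\big)\leq\Big\langle f\rho^+,\log\frac{\mu_k}{\mu_0}\Big\rangle\leq D(f\rho^+\|f\mu_0).\tag{7}$$
*In particular, $\ell(\mu_k)\leq\ell(\rho)+D(f\rho^+\|f\mu_0)/k$.*

*Proof.* Jensen's inequality gives $\log(\beta_{\mu_{k+1}}/\beta_{\mu_k})\geq\langle\mu_k,\gamma_z\log R_k\rangle/\beta_{\mu_k}$. Integrating against $Y$ yields (6).

Where $R_\rho(x)>0$, the measure
$$\omega_x(dz):=\frac{\gamma_z(x)}{f(x)R_\rho(x)\beta_\rho(z)}\,Y(dz)$$
is a probability, and $R_l(x)/R_\rho(x)=\int(\beta_\rho/\beta_{\mu_l})\,d\omega_x$. Take logarithms, apply Jensen's inequality and integrate against $f\rho^+$. This gives
$$\langle f\rho^+,\log R_l\rangle\geq\langle f\rho,R_\rho\log R_\rho\rangle+\int\log\frac{\beta_\rho}{\beta_{\mu_l}}\,dY .$$
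Since $u\log u\geq u-1$, the first term on the right is at least $\bar n-\langle\rho,f\rangle$. The second equals $\ell(\mu_l)-\ell(\rho)-\bar n+\langle\rho,f\rangle$. Summing over $l$ proves the first inequality of (7). The second is $D(f\rho^+\|f\mu_k)\geq0$. The last claim follows by monotonicity. ∎

**Theorem 3.2.** *Whenever there is a detection, $\ell(\mu_k)\to\min\ell$. Suppose that some diffuse set has positive measure. Then, with probability at least $1-Ce^{-cN}$, (LN) fails and no cluster point of the iterates has support $\widetilde K$. If $f$ and the $\gamma_z$ are analytic in $\Omega$, all cluster points are then singular.*

*Proof.* The function $\ell$ is weak-$*$ continuous with values in $(-\infty,+\infty]$, and $\mathcal M_{++}$ is dense. Lemma 3.1 thus gives $\ell(\mu_k)\to\min\ell$, so cluster points are minimisers. Apply Proposition 2.1. ∎

### 3.2. The bounded regime

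We return to (F). The limits will be entropic projections in the sense of Csiszár [6].

**Lemma 3.3.** *Let $\omega\in\mathcal M_{++}$, $u\in\mathcal C$ and $j\geq0$. Exactly one measure $\omega\exp((u+h)/f_0)$ with $h\in V_j$ belongs to $\mathcal P_j$. It depends continuously on $u$, and only on the class of $u$ modulo $V_j$.*

*Proof.* Such an $h$ is a critical point of the function
$$h\mapsto\int f_0\,e^{(u+h)/f_0}d\omega-\langle\mu^\circ,h\rangle$$
on $V_j$, whose Hessian is positive definite. This function tends to $+\infty$ along every ray. Indeed, either the direction is positive somewhere and the integral grows exponentially, or it is nonpositive and has a negative $\mu^\circ$-integral. So the critical point exists and is unique. The implicit function theorem gives continuity, and the last claim follows from uniqueness. ∎

Let $\mu_k^0$ be the iterates of the classical algorithm for the exact static data $y$, started from $\mu_0$. We show below that they have a limit $\bar\mu\in\mathcal M_{++}$. We write $\mathcal E_j[u]$ for the measure of Lemma 3.3 with $\omega=\bar\mu$. It is the maximiser over $\mathcal P_j$ of
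$$\langle\rho,u\rangle-D(f_0\rho\|f_0\bar\mu),$$
because on $\mathcal P_j$ this quantity differs from $-D(f_0\rho\|f_0\mathcal E_j[u])$ by a constant.

**Proposition 3.4.** *Consider an admissible sequence.*

1. *For each $\tau_1>0$, there is $C$ such that $C^{-1}\leq\mu_k\leq C$ on $K$ for all $k\leq\tau_1T$.*
2. *The iterates $\mu_k^0$ converge uniformly to some $\bar\mu\in\mathcal M_{++}\cap\mathcal P_0$.*
3. *Let $1\leq j\leq r$. If $\varepsilon^{2-2j}\ll k\ll\varepsilon^{-2j}$ and $k/T\to\tau\in[0,\infty)$, then $\mu_k\to\mathcal E_{j-1}[\tau G]$ uniformly.*

The second point does not involve the movement. It holds unconditionally, since $v=0$, $r=1$, $\kappa=\varepsilon$, a two-point law $\theta$ and $Y=\beta^\circ\lambda$ give an admissible sequence.

*Proof.* **Step 1: a priori bounds.** Let $\mu$ be any iterate or any minimiser. Then $\langle\mu,f\rangle=\bar n$ and $\ell(\mu)\leq\ell(\mu_0)\leq C$. So $\mu$ has bounded mass, and $\beta_\mu(i,s)=\langle\mu,a_i\rangle+O(\varepsilon)$.

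The $Y$-mass of detector $i$ tends to $y_i>0$. The bound on $\ell(\mu)$ therefore forces $\langle\mu,a_i\rangle\geq c$ for each $i$. Using also $f_0>0$, we obtain
$$c\leq\beta_\mu\leq C,\qquad c\leq R_\mu\leq C.\tag{8}$$

Take $\nu$ from Proposition 2.3, and put $\Delta_l:=\Delta(\mu_l)$. Since $\|\nabla\ell(\nu)\|\leq C/T$, (4) gives
$$\ell(\mu_l)-\ell(\nu)\geq c\Delta_l^2-C/T.\tag{9}$$
Moreover $\nu^+\to\mu^\circ$ uniformly, so $D(f\nu^+\|f\mu_0)\leq C$. From now on $1\leq k\leq\tau_1T$. Lemma 3.1 and (9) give
$$\sum_{l<k}\Delta_l^2\leq C,\qquad \ell(\mu_k)-\ell(\nu)\leq\frac Ck,\qquad\Delta_k^2\leq C\Big(\frac1k+\frac1T\Big).\tag{10}$$

**Step 2: the logarithm of the iterates.** We have
$$f(R_l-1)=-\nabla\ell(\nu)+\int\gamma_z\Big(\frac1{\beta_{\mu_l}}-\frac1{\beta_\nu}\Big)dY .$$
For $1\leq j\leq r$, each $\gamma_z$ lies within $C\varepsilon^j$ of $V_{j-1}$. Hence
$$f(R_l-1)\in-\nabla\ell(\nu)+V_{j-1}+O(\varepsilon^j\Delta_l),\qquad\|R_l-1\|\leq C(\Delta_l+T^{-1}).\tag{11}$$

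Write $\log u=(u-1)+\psi(u)$. By (8), $\|\psi(R_l)\|\leq C\|R_l-1\|^2$. By (10) and the Cauchy–Schwarz inequality, $\sum_{l<k}\Delta_l\leq C\sqrt k$. Summing over $l$, we find $h_k\in V_{j-1}$ such that
$$\log\frac{\mu_k}{\mu_0}=\frac{h_k-k\nabla\ell(\nu)}f+\sum_{l<k}\psi(R_l)+O(\varepsilon^j\sqrt k).\tag{12}$$

Take $j=r$. By (1), (10) and (11), the right-hand side is $h_k/f+O(1)$. The bound on the mass gives $\int_K e^{h_k/f}dx\leq C$. The first inequality of (7), together with (9), gives $\langle\nu^+,h_k\rangle\geq-C$.

Suppose that $\|h_k\|\to\infty$ along a subsequence, and let $h\neq0$ be a limit point of $h_k/\|h_k\|$. The first bound implies $h\leq0$, and the second implies $\langle\mu^\circ,h\rangle\geq0$. This is impossible. So $h_k$ is bounded, which proves point 1.

**Step 3: the nonlinear terms come from the first iterations.** By (11) with $j=1$,
$$R_l-1=h/f+O(\varepsilon\Delta_l+T^{-1})\quad\text{for some }h\in V_0.$$
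By point 1, the norms $\|h\|$ and $\|h/f\|_{L^2(f\mu_l)}$ are uniformly equivalent on the finite-dimensional space $V_0$. By (8),
$$D(f\mu_{l+1}\|f\mu_l)=\langle f\mu_l,\,R_l\log R_l-R_l+1\rangle\geq c\|R_l-1\|^2_{L^2(f\mu_l)}.$$
With (6), these facts yield
$$\|R_l-1\|^2\leq C\big(\ell(\mu_l)-\ell(\mu_{l+1})+\varepsilon^2\Delta_l^2+T^{-2}\big).$$
We sum and use (9) and (10):
$$\sum_{l_0\leq l<k}\|R_l-1\|^2\leq C\big(l_0^{-1}+\varepsilon^2+T^{-1}\big)\qquad(1\leq l_0<k).\tag{13}$$

**Step 4: the static limit.** For fixed $l$, induction shows that $\mu_l\to\mu_l^0$ and $R_l\to R_l^0$ uniformly, where $R_l^0$ is the multiplier of the classical algorithm. Passing to the limit in (13), we see that $\Psi:=\sum_l\psi(R_l^0)$ converges uniformly. It also follows from (13) that
$$\sum_{l<k}\psi(R_l)\to\Psi\ \text{ uniformly, whenever }k\to\infty\text{ with }k\leq\tau_1T.\tag{14}$$

Since $f_0(R_l^0-1)\in V_0$, we have $\mu_k^0=\mu_0\exp(h_k^0/f_0+\Psi+o(1))$ with $h^0_k\in V_0$. Point 1 passes to the limit and shows that $h_k^0$ is bounded. Likewise (5) and (10) give $\langle\mu_k^0-\mu^\circ,a_i\rangle=O(k^{-1/2})$. By Lemma 3.3 with $\omega=\mu_0e^\Psi$, the sequence $\mu_k^0$ has a single limit point
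$$\bar\mu=\mu_0\exp(\Psi+\bar h/f_0),\qquad\bar h\in V_0.$$
This proves point 2.

**Step 5: identification.** Under the assumptions of point 3, the error term in (12) tends to zero and $-k\nabla\ell(\nu)\to\tau G$. By point 1, $h_k$ is bounded. By (14), every subsequence has a further subsequence along which $\mu_k$ converges uniformly to $\bar\mu\exp((\tau G+h)/f_0)$, for some $h\in V_{j-1}$.

For $j_\alpha<j$, (1), (5) and (10) give
$$|\langle\mu_k-\nu,e_\alpha\rangle|\leq C\varepsilon^{1-j}\big(k^{-1/2}+T^{-1/2}+\varepsilon^r\big)\to0.$$
The limit thus belongs to $\mathcal P_{j-1}$, and Lemma 3.3 identifies it. ∎

### 3.3. Collapse

**Proposition 3.5.** *Consider an admissible sequence with $\varepsilon^r\ll\kappa$. Let $\mu$ be either $\mu_k$ with $k\gg T$, or a minimiser of $\ell$. Every weak-$*$ limit point of $\mu$ belongs to $\mathcal P_{r-1}$ and maximises $\langle\cdot,G\rangle$ on that set.*

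*Proof.* Fix $\rho\in\mathcal P_{r-1}\cap\mathcal M_{++}$ and put $\rho':=\rho+\nu-\mu^\circ$. This measure tends uniformly to $\rho$ and agrees with $\nu$ on $V_{r-1}$. As $T\varepsilon^{2r}\to0$, Lemma 2.4 gives
$$T(\ell(\rho')-\ell(\nu))\to-\langle\rho-\mu^\circ,G\rangle.$$
We have $\ell(\mu)\leq\ell(\rho')+o(1/T)$, by Lemma 3.1 or by minimality. By (8), the lower bound in (4) applies to $\mu$. Therefore
$$cT\Delta(\mu)^2-\langle\mu,G\rangle\leq-\langle\rho,G\rangle+o(1).$$
In particular $\Delta(\mu)^2\leq C/T$. By (1) and (5), every limit point $\rho_\infty$ lies in $\mathcal P_{r-1}$. It also satisfies $\langle\rho_\infty,G\rangle\geq\langle\rho,G\rangle$.

It remains to see that such measures $\rho$ are dense in $\mathcal P_{r-1}$. Let $\rho^\star\in\mathcal P_{r-1}$ be the weak-$*$ limit of $\rho_l\in\mathcal M_{++}$. For fixed $\delta\in(0,1)$ and large $l$, the measure
$$(1-\delta)\Big(\rho_l+\sum_\alpha\langle\rho^\star-\rho_l,e_\alpha\rangle e_\alpha\Big)+\delta\mu^\circ$$
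belongs to $\mathcal P_{r-1}\cap\mathcal M_{++}$. Let $l\to\infty$ and then $\delta\to0$. ∎

We now return to Poisson data. For $\xi\in\mathbb R^m$, define
$$\Xi(\xi):=\frac{\sigma_r}{r!}\sum_{i=1}^m\frac{\xi_i}{\sqrt{y_i}}\,v^ra_i ,$$
and consider the linear programme
$$\text{maximise }\langle\rho,\Xi(\xi)\rangle\ \text{ over }\rho\in\mathcal P_{r-1}.\tag{15}$$
The curve $\tau\mapsto\mathcal E_{r-1}[\tau\Xi(\xi)]$ is its entropic central path, as studied in finite dimension in [5]. The data enter through the statistics
$$\xi_i^N:=\frac1{\sigma_r\sqrt{Ny_i}}\sum_{\text{detections }(i,s)}\pi_r(s).$$

**Theorem 3.6.** *Assume (F), and let $\operatorname{supp}\theta$ have at least $r+1$ points. Let $N\to\infty$ and $\varepsilon\to0$ with*
$$N\varepsilon^{2r-2}\to\infty,\qquad N\varepsilon^{2r}\to0,$$
*and put $T=\sqrt N\varepsilon^{-r}$. Let $k=k(N)$ be deterministic, and let $\xi$ be a standard Gaussian vector in $\mathbb R^m$.*

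1. *For each $\tau>0$, $\max_{l\leq\tau T}\|\log\mu_l\|$ is bounded in probability.*
2. *If $1\leq j\leq r$ and $\varepsilon^{2-2j}\ll k\ll\min(\varepsilon^{-2j},T)$, then $\|\mu_k-\mathcal E_{j-1}[0]\|\to0$ in probability.*
3. *If $k/T\to\tau\in(0,\infty)$, then $\mu_k\to\mathcal E_{r-1}[\tau\Xi(\xi)]$ in law in $\mathcal C$.*
4. *If $k\gg T$, the pairs $(\xi^N,\mu_k)$ are tight in $\mathbb R^m\times\mathcal M_+$. In every limit in law $(\xi,\rho)$, the measure $\rho$ almost surely solves (15). The same holds for any measurable choice of minimisers of $\ell$.*
5. *Suppose that $V_r\neq V_{r-1}$. Almost surely, no solution of (15) has support $K$. Consequently, $\min_K\mu_k\to0$ in probability whenever $k\gg T$. If $v$ and the $a_i$ are analytic, then almost surely all solutions of (15) are singular.*

*Proof.* **Step 1: the noise.** Let
$$M:=\sqrt N\sup\Big\{\Big|\int h\,d(Y-\beta^\circ\lambda)\Big|:\ \|h\|_{\rm Lip}\leq1\Big\},\qquad F_i(s):=(Y-\beta^\circ\lambda)(\{i\}\times[-1,s]).$$
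Each $F_i(s)$ is centred, with variance at most $C/N$. Integration by parts gives $M\leq\sqrt N\sum_i\big(|F_i(1)|+\int_{-1}^1|F_i|\big)$. Hence $\mathbb EM\leq C$.

By Taylor's formula and orthogonality, $\int\pi_r(s)\beta^\circ(i,s)\,d\theta=O(\varepsilon^r)$. So $\xi_i^N$ has mean $O(\sqrt N\varepsilon^r)=o(1)$, and $|\xi^N|\leq CM+o(1)$. The $\xi_i^N$ are independent and their variances tend to $1$. The central limit theorem for Poisson sums gives $\xi^N\to\xi$ in law.

**Step 2: reduction to admissible sequences.** Any sequence of data sets with $M$ bounded has a subsequence along which $\xi^N$ converges, say to $\xi^\infty$. This subsequence is admissible, with $\kappa=N^{-1/2}$ and $\zeta_i=\sigma_r\sqrt{y_i}\,\xi_i^\infty$. It satisfies $\varepsilon^r\ll\kappa$ and $G=(I-\Pi)\Xi(\xi^\infty)$.

Since $M$ is tight, a statistic that tends to zero along all such subsequences tends to zero in probability. Likewise, a statistic that is bounded along all of them is bounded in probability. Proposition 3.4 thus proves points 1 and 2. For point 3, apply the same principle to $\|\mu_k-\mathcal E_{r-1}[\tau\Xi(\xi^N)]\|$, and use the continuity in Lemma 3.3.

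**Step 3: late iterates.** Tightness follows from $\langle\mu_k,f\rangle=\bar n$. Let $\Lambda(\xi)$ be the value of (15), a finite convex function of $\xi$. The function
$$(\xi,\rho)\mapsto|\langle\rho,\Xi(\xi)\rangle-\Lambda(\xi)|+\sum_\alpha|\langle\rho-\mu^\circ,e_\alpha\rangle|$$
is continuous, and it vanishes exactly when $\rho$ solves (15). By Proposition 3.5 and Step 2, its value at $(\xi^N,\mu_k)$ tends to zero in probability. The same holds for minimisers. This proves point 4.

**Step 4: solutions of the programme.** Regard the value of (15) as a function of the prescribed moments $(\langle\rho,e_\alpha\rangle)_\alpha$. It is concave, positively homogeneous and finite on the moment cone. The moments of $\mu^\circ$ are interior to this cone, because $\mu^\circ\in\mathcal M_{++}$.

A supergradient at that point gives $h\in V_{r-1}$ with $h\geq\Xi(\xi)$ on $K$ and $\langle\mu^\circ,h\rangle=\Lambda(\xi)$. Every solution is therefore carried by the zero set of $h-\Xi(\xi)$.

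If $V_r\neq V_{r-1}$, then $\Xi(\xi)\notin V_{r-1}$ almost surely. The zero set is then a proper closed subset of $K$, and it is negligible in the analytic case. Finally, for each $\delta>0$, the set $\{\rho\geq\delta\,dx\}$ is weak-$*$ closed and has probability zero under every limit law. Hence $\mathbb P(\min_K\mu_k\geq\delta)\to0$. ∎

**Remark 3.7.** Let $\varepsilon=N^{-\alpha}$, where $\alpha>0$ and $1/(2\alpha)$ is not an integer. Then $r=\lceil1/(2\alpha)\rceil$ and
$$T=N^{1/2+\alpha\lceil1/(2\alpha)\rceil}.$$
The lifetime is not monotone in the amplitude. The values $\alpha=0.55$, $0.45$ and $0.3$ give $T=N^{1.05}$, $N^{1.4}$ and $N^{1.1}$.

Since $\mathcal E_0[0]=\bar\mu$, point 2 also shows that the movement has no effect on the limiting image when $1\ll k\ll\min(\varepsilon^{-2},T)$.

## 4. Examples and applications

### 4.1. Translation

Let $v$ be constant. Suppose that one response is a strip, $a_1(x)=b(x\cdot\omega)$, with $v\cdot\omega\neq0$. Let the profile $b\neq0$ be continuous, with compact support, and suppose that all the shifts of this support caused by the movement lie inside $\{x\cdot\omega:x\in K\}$.

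Taking Fourier transforms shows that distinct shifts of $b$ are linearly independent. A finite-dimensional space thus contains finitely many of them, and $\{1\}\times\{s:\theta(\{s\})=0\}$ is diffuse. So Theorem 3.2 applies unless $\theta$ is purely atomic. This covers a translation that runs for part of the scan and then stops, as in [15, §4.2].

If $b$ is smooth, its derivatives are also linearly independent, so $\dim V_j\to\infty$. An equality $V_r=V_{r-1}$ would make the spaces $V_j$ stationary. Hence $V_r\neq V_{r-1}$ for every $r$.

For an explicit limit, take $K=[-1,1]$, $v=1$ and the single detector $a(x)=e^{-x^2/2}$. Then $V_j$ consists of the products of $a$ with polynomials of degree at most $j$, and $\bar\mu$ is a multiple of $\mu_0$. The limit in point 3 of Theorem 3.6 is
$$\mu_0(x)\exp\Big(\frac{(-1)^r\sigma_r\,\tau\,\xi}{r!\sqrt y}\,x^r+Q(x)\Big),$$
where the polynomial $Q$ of degree less than $r$ is fixed by membership of $\mathcal P_{r-1}$. For $r=1$, all the mass eventually moves to one endpoint of $K$, chosen by the sign of $\xi$. The classical algorithm does not move after its first step.

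### 4.2. Gated data

**Proposition 4.1.** *Assume (F). Let $\operatorname{supp}\theta$ have exactly $g\geq2$ points, and let the $mg$ functions $v^ja_i$, $j<g$, be linearly independent on $K$. As $N\to\infty$ and $\varepsilon\to0$, the probability of (LN) tends to $1$ if $N\varepsilon^{2g-2}\to\infty$, and to $0$ if $N\varepsilon^{2g-2}\to0$.*

*Proof.* With probability tending to one, each of the $mg$ atoms of $\lambda$ carries a detection, and then $\widetilde K=K$. By Lemma 2.2 with $r=g$, the square matrix $(q_\alpha^\varepsilon(z))$, with $z$ ranging over these atoms, has a bounded inverse for small $\varepsilon$.

We may thus solve $\beta_{\nu_w}\lambda=Y$, where $\nu_w$ is as in the proof of Proposition 2.3, with $w$ of order $N^{-1/2}$ in probability. If $N\varepsilon^{2g-2}\to\infty$, then $\nu_w\in\mathcal M_{++}$ with probability tending to one. Its gradient vanishes, so (LN) holds.

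The invertibility also shows that the $\gamma_z$ are linearly independent. A minimiser $\mu$ with support $K$ has zero gradient, so it satisfies $Y=\beta_\mu\lambda$. By Taylor's formula,
$$\Big|\int\pi_{g-1}\mathbf 1_1\,dY\Big|\leq C\bar n\,\varepsilon^{g-1}.$$
For $r=g-1$, this reads $|\xi_1^N|\leq C\bar n\sqrt N\varepsilon^{g-1}$. If $N\varepsilon^{2g-2}\to0$, then $\xi_1^N$ is asymptotically standard Gaussian, as in Step 1 of the proof of Theorem 3.6. The probability of this inequality thus tends to zero. ∎

Each additional gate therefore multiplies the order of the required dose by $\varepsilon^{-2}$. This quantifies one obstacle to the passage from gated to continuous movement discussed in [15, §5.2].

### 4.3. Wrong motion model

Suppose now that the phantom is static, so that the data have intensity $Ny_i\lambda$, but that the algorithm is run with the movement (F).

**Theorem 4.2.** *Suppose that $\theta$ is not a point mass. Let $N\to\infty$ and $\varepsilon\to0$, and put $T_*:=\min(\sqrt N/\varepsilon,\ \varepsilon^{-2})$.*

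1. *If $1\ll k\ll T_*$, then $\|\mu_k-\bar\mu\|\to0$ in probability. The classical algorithm, run on the same data, has this limit for every $k\to\infty$.*
2. *Suppose that $W:=\sum_iy_i^{-1}\langle\bar\mu,va_i\rangle\,va_i$ does not belong to $V_0$. If $k\gg T_*$, then $\mu_k$ stays away from $\bar\mu$: for every $\delta>0$, some weak-$*$ neighbourhood $\mathcal U$ of $\bar\mu$ satisfies $\limsup\mathbb P(\mu_k\in\mathcal U)\leq\delta$.*

*Proof.* We use the deterministic results with $r=1$ and $\kappa=N^{-1/2}+\varepsilon$, so that $T_*/2\leq T\leq T_*$. We also replace $\mu^\circ$ by $\bar\mu$, which changes neither $y$ nor $\mathcal P_0$. We have
$$\beta_{\bar\mu}(i,s)=y_i+\varepsilon s\langle\bar\mu,va_i\rangle+O(\varepsilon^2).$$

Define $M$ as before, centred at the true intensity $y_i\lambda$. It is tight, and $\xi^N\to\xi$ in law. A sequence of data sets with $M$ bounded, $\xi^N\to\xi^\infty$ and $\varepsilon/\kappa\to\eta\in[0,1]$ is admissible, with
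$$G=(I-\Pi)\big((1-\eta)\,\Xi(\xi^\infty)-\eta\,\sigma_1^2W\big).$$
The first claim of point 1 follows from Proposition 3.4 with $j=1$ and $\tau=0$. For the second, take $v=0$. The iterates then do not depend on $\varepsilon$, which we may choose so small that $k\ll T_*$.

For point 2, consider such a sequence with $G\neq0$. For a small fixed $t>0$, the measure $\rho':=\nu+tG$ is uniformly positive and agrees with $\nu$ on $V_0$. Since $T\varepsilon^2\leq1$, Lemma 2.4 gives
$$T(\ell(\rho')-\ell(\nu))\leq-t\int_KG^2+Ct^2+o(1)\leq-c.$$
For $k\gg T$, Lemma 3.1 then yields $T(\ell(\mu_k)-\ell(\nu))\leq-c+o(1)$. By convexity, the same quantity is at least $-\langle\mu_k-\bar\mu,G\rangle+o(1)$. So $\mu_k$ cannot tend to $\bar\mu$.

If point 2 failed, there would be $\delta>0$, a subsequence, and neighbourhoods shrinking to $\bar\mu$ that contain $\mu_k$ with probability greater than $\delta$. We may assume that $\varepsilon/\kappa\to\eta$. As $W\notin V_0$, we have $V_1\neq V_0$, and $G\neq0$ for almost every $\xi^\infty$.

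With probability eventually greater than $1-\delta$, $M$ is below a fixed constant and $\xi^N$ lies in a fixed compact set on which $G\neq0$. Choose data in the intersection of the two events and extract a further subsequence. This gives an admissible sequence with $G\neq0$ and $\mu_k\to\bar\mu$, a contradiction. ∎

In the Gaussian example of §4.1, the condition $W\notin V_0$ holds whenever $\int xa(x)\,d\mu_0\neq0$.

## 5. Discussion and perspectives

### 5.1. What can be improved

The convergence of the likelihood in [15] holds without the low-noise assumption. Full support of the cluster points cannot be recovered by raising the dose once the movement is diffuse. For the small movements of Theorem 3.6, it is replaced by uniform bounds over a finite horizon, whose order is optimal.

This horizon satisfies $T\gg N$, so there is no conflict with the ten-iteration experiments of [15]. Theorem 4.2 supports the stability observed there in the simplest case of a static phantom, and shows that it is not uniform in the number of iterations.

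### 5.2. Remaining cases

Theorem 3.6 leaves out the critical regimes in which $N\varepsilon^{2r}$ has a finite positive limit. Its constants depend on $r$, on the scanner and on the lower bound of the phantom. It therefore gives no horizon for a fixed amplitude, where we only have Theorem 3.2. Phantoms that vanish on an open set, and the horizon for non-smooth responses, are also not treated.

## References

1. S. Barthelmé and K. Usevich, Spectral properties of kernel matrices in the flat limit, *SIAM J. Matrix Anal. Appl.* 42 (2021).
2. M. Chae, R. Martin and S. G. Walker, Fast nonparametric near-maximum likelihood estimation of a mixing density, arXiv:1712.03852.
3. L. Chizat, Convergence rates of gradient methods for convex optimization in the space of measures, arXiv:2105.08368.
4. Y. Chung and B. G. Lindsay, Convergence of the EM algorithm for continuous mixing distributions, *Statist. Probab. Lett.* 96 (2015).
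5. R. Cominetti and J. San Martín, Asymptotic analysis of the exponential penalty trajectory in linear programming, *Math. Program.* 67 (1994).
6. I. Csiszár, I-divergence geometry of probability distributions and minimization problems, *Ann. Probab.* 3 (1975).
7. I. Csiszár and G. Tusnády, Information geometry and alternating minimization procedures, *Statist. Decisions*, Suppl. 1 (1984).
8. Z. Fan, Y. Sun, T. Wang and Y. Wu, Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model, *Comm. Pure Appl. Math.* 76 (2023).
9. Y. Han, Y. Shen and Y. Wu, Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions, arXiv:2610.40566.
10. R. Hermann and A. J. Krener, Nonlinear controllability and observability, *IEEE Trans. Automat. Control* 22 (1977).
11. A. Katsevich and A. S. Bandeira, Likelihood maximization and moment matching in low SNR Gaussian mixture models, arXiv:2006.15202.
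12. B. G. Lindsay, The geometry of mixture likelihoods: a general theory, *Ann. Statist.* 11 (1983).
13. B. A. Mair, M. Rao and J. M. M. Anderson, Positron emission tomography, Borel measures and weak convergence, *Inverse Problems* 12 (1996).
14. G. Mordant, L. Evans, D. Silva-Sánchez, P. Cossio and R. Lederman, On the discretization of the object space in inverse problems with application to cryo-electron microscopy, arXiv:2609.01688.
15. C. Pouchol and O. Verdier, Statistical model and ML-EM algorithm for emission tomography with known movement, arXiv:2004.02444.
16. C. Pouchol and O. Verdier, The ML-EM algorithm in continuum: sparse measure solutions, arXiv:1909.01966.
17. C. Pouchol and O. Verdier, Linear inverse problems with nonnegativity constraints: singularity of optimisers, arXiv:2006.15845.
18. L. A. Shepp and Y. Vardi, Maximum likelihood reconstruction for emission tomography, *IEEE Trans. Med. Imaging* 1 (1982).
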